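# Output-Only Identifiability and Exact Adaptive Observers for a Class of Nonlinear Systems with Gaussian Perturbations of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output nonlinear system in output-injection form is considered. It is driven only by an unmeasured perturbation and operates in a stationary ergodic regime. No test signal or model of the perturbation spectrum is available. Two cases are studied. In the first, the plant is contracting with Lipschitz nonlinearities, and the perturbation is Gaussian with any nonzero atomless spectral measure. In the second, the plant need not contract, and the perturbation is linear in Gaussian innovations that the output does not anticipate. In both cases the law of the output is proved to determine those poles of the linearized plant that move with the operating point. If the perturbation channel is minimum phase with relative degree one, it determines nothing else about the parameters. For such channels this yields a necessary and sufficient algebraic condition for exact estimation, and an observer whose errors tend to zero whenever the condition holds. For the same channels, the remaining poles are shown to be identifiable under a class of non-Gaussian, possibly bounded, perturbations.

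## I. Introduction

Many plants can be watched but not probed. A structure in the wind or a vessel in waves is excited by a load that is not measured and whose spectrum is not known. An adaptive observer for such a plant must separate the dynamics of the plant from those of the load using the output alone.

Classical adaptive observers [1], [2] converge exactly in the absence of perturbations. In [3], a high-gain unknown-input observer (cf. [4]) was combined with dynamic regressor extension and mixing (DREM) and perturbation annihilation. This makes the errors arbitrarily small without an internal model, provided that known entries of the regressor are uncorrelated with the perturbation. In [5] and in the recent study [6], at least half of the entries must have this property. Instrumental variables [7] and random inputs [8] remove the bias for linear plants, but they also need an external signal. The guarantees of [9] for nonlinear plants assume independent, identically distributed disturbances.

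Less is known when there is no external signal. Nonlinear feedback can make a linear discrete-time plant identifiable when the noise has a stably invertible model [10]. For nonlinear oscillators, it was proposed in [11] to exploit the Gaussianity of the load through higher-order spectra of the response, while a stochastic model of the load is adopted in [12]. In [13] the drift and the Hurst index of a fractional noise are estimated jointly. Identifiability is a hypothesis there, which is verified for linear drifts and their small perturbations. Thus the following drawback remains.

**MD.** The observers and estimation laws [3], [5]–[8] lose their guarantees when all measured signals are generated by the perturbation. To the best of my knowledge, no criterion tells whether the parameters can then be recovered at all if the perturbation spectrum is arbitrary.

For a linear plant under a Gaussian load they cannot, because any stable pole may be attributed to the load. This study shows that, for the nonlinear systems and the two perturbation classes of Section II, that ambiguity affects only the poles that do not depend on the operating point. The results are:

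1. a description of the parameters that are compatible with the output law (Theorem 1);
2. estimation laws that converge almost surely to this set, with rate $t^{-1/2}$ for identifiable contracting plants and bounded spectral densities (Theorem 2);
3. a necessary and sufficient condition for exact reconstruction of the parameters, state and perturbation, under the structural assumption of [3] (Theorem 3);
4. under the same assumption, identifiability of the remaining poles when the perturbation is an unknown nonlinear increasing function of a Gaussian moving average (Theorem 4).

The main step is to prove that the map between the residuals of two admissible models is affine. For contracting plants the proof starts from a known fact: the best linear approximation of a causal system with Gaussian input is causal [14]. This fact is applied both to the map and to its inverse. No spectral factorization is used, so band-limited and singular spectra are covered. For other plants, short-horizon forecast errors are compared instead.

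Section II states the problem, Section III contains the results and proofs, and Section IV gives examples.

**Notation.** A prime denotes the derivative of a function of one scalar variable, $\mathrm dT$ is the derivative of a map $T$ between function spaces, and $*$ is convolution. The norm of $L^2[0,\varepsilon]$ is $\|\cdot\|_\varepsilon$. The completed $\sigma$-field generated by $y(\tau)$, $\tau\le t$, is $\mathcal F_t$, and $E_t=E[\,\cdot\,|\mathcal F_t]$. The letter $c$ denotes positive constants.

## II. Problem Statement

The plant is described by

$$
\dot x=Ax+\phi(y)+G(y)\theta+D\delta,\qquad y=Cx. \tag{1}
$$

Here $x\in\mathbb R^n$, the output $y$ and the perturbation $\delta$ are scalar, and $\theta$ belongs to a known compact set $D_\theta\subset\mathbb R^q$. The matrices and the $C^1$ maps $\phi,G$ are known, and $(A,C)$ is detectable. There is no external input, but a known static output feedback may be included in $\phi$ and $G$. The output is recorded without noise for $t\ge0$.

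Fix $K$ such that $A_K=A-KC$ is Hurwitz, and put

$$
H(t)=Ce^{A_Kt}\,1_{t\ge0},\qquad f_\vartheta(y)=\phi(y)+G(y)\vartheta+Ky,\qquad w=(HD)*\delta .
$$

The linearization of the plant with parameter $\vartheta$ at the output value $y$ has the matrix $A_\vartheta(y)=A_K+f_\vartheta'(y)C$, which does not depend on $K$.

***Assumption 1.*** *The process $(x,\delta)$ is stationary and ergodic on $\mathbb R$ and has continuous paths. The variables $x$, $\delta$, $\phi(y)$, $G(y)$ have finite second moments.*

***Assumption 2.*** *$CD=1$, and $\Pi A$ is Hurwitz on $\ker C$, where $\Pi=I-DC$.*

Up to scaling of $\delta$, Assumption 2 means that the perturbation channel has relative degree one and is minimum phase. It is the single-output form of the structural assumption in [3]. It is not needed for parameter estimation.

In Theorems 1–3, one of the following two conditions is adopted.

**C1)** *The process $w$ is Gaussian, and the spectral measure of its covariance is nonzero and has no atoms. The derivatives $\phi',G'$ are bounded. For each $\vartheta\in D_\theta$ there is $P_\vartheta>0$ such that*

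$$
P_\vartheta A_\vartheta(y)+A_\vartheta^\top(y)P_\vartheta\le-I\qquad\forall y\in\mathbb R. \tag{2}
$$

**C2)** *For all $\tau<t$,*

$$
w(t)-E_\tau w(t)=\int_\tau^t h(t-\sigma)\,dB(\sigma). \tag{3}
$$

*Here $B$ is a Brownian motion whose increments over $[\tau,t]$ are $\mathcal F_t$-measurable and independent of $\mathcal F_\tau$. The kernel $h\in L^2_{\rm loc}[0,\infty)$ is non-random, and $\|h\|_\varepsilon>0$ for all $\varepsilon>0$.*

The mean, the spectrum and the kernel $h$ are unknown. With $\tilde\theta=\hat\theta-\theta$, $\tilde x=\hat x-x$ and $\tilde\delta=\hat\delta-\delta$, the goal is

$$
\tilde\theta(t)\to0\ \text{ a.s.},\qquad E|\tilde x(t)|^2\to0,\qquad E|\tilde\delta(t)|^2\to0 . \tag{4}
$$

Inequality (2) is the Demidovich contraction condition [15]. If $HD\not\equiv0$, the requirement on $w$ in C1 holds for every Gaussian $\delta$ with a nonzero atomless spectral measure.

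Condition C2 requires no contraction. It holds in the following standard situation:

- the perturbation channel is minimum phase, of any relative degree;
- $\delta$ is Gaussian with a spectral density $S$ such that $\int\log S(\omega)(1+\omega^2)^{-1}d\omega>-\infty$;
- the future innovations of $\delta$ are independent of the past of $(x,\delta)$.

Indeed, $w$ and $\delta$ then have the same innovations, and $h$ is the kernel of the outer spectral factor of $w$ [16]. Finitely many harmonics of unknown frequencies may be added to $\delta$, since the past of $w$ determines them.

Unlike in [3], the perturbation is stochastic and, under C1 or C2, unbounded. Bounded perturbations are considered in Section III-D.

## III. Main Result

Introduce the characteristic polynomial $p_\vartheta(s,y)=\det(sI-A_\vartheta(y))$ and the set

$$
[\theta]=\{\vartheta\in\mathbb R^q:\ p_\vartheta(s,y)/p_\theta(s,y)\ \text{does not depend on }y\}. \tag{5}
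$$

The roots of the greatest common divisor of the polynomials $p_\vartheta(\cdot,y)$, $y\in\mathbb R$, are called the *fixed poles*. The other roots are the *moving poles*. Taking greatest common divisors shows that $\vartheta\in[\theta]$ exactly when both plants have the same moving poles at every $y$.

The set $[\theta]$ is an affine subspace. Indeed, $p_{\theta+v}=p_\theta-b_v$ with $b_v(s,y)=C\,\mathrm{adj}(sI-A)\,G'(y)v$. Hence $\theta+v\in[\theta]$ if and only if $v$ solves the linear equations

$$
p_\theta(s,0)\,b_v(s,y)=p_\theta(s,y)\,b_v(s,0)\qquad\forall s,y. \tag{6}
$$

### A. Identifiability of unknown parameters

Define the residual of the model $\vartheta$ by

$$
W_\vartheta(Y)=Y-H*f_\vartheta(Y),\qquad w_\vartheta=W_\vartheta(y)=z-\varphi^\top\vartheta, \tag{7}
$$

where $z=y-H*(\phi(y)+Ky)$ and $\varphi^\top=H*G(y)$. Variation of constants in (1) gives $w_\theta=w$. Thus $z=\varphi^\top\theta+w$ is the regression used in [3], but now the whole regressor is generated by the perturbation.

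**Theorem 1.** *Let Assumption 1 and C1 (respectively, C2) hold. For $\vartheta\in D_\theta$ the following statements are equivalent:*

*i) $\vartheta\in[\theta]$;*

*ii) $w_\vartheta$ satisfies C1 (respectively, C2) in place of $w$;*

*iii) $w_\vartheta$ is Gaussian (respectively, the law of $w_\vartheta|_{[0,1]}$ given $\mathcal F_0$ is Gaussian with a non-random covariance).*

Statement iii) depends only on the law of $y$. Therefore two such systems with the same output law have the same moving poles, whatever their perturbation spectra are.

The proof uses the following objects. Let $W^0_\vartheta$ be the map (7) on $C[0,1]$, with the convolution started at time zero. The derivative of $W_\vartheta$ or $W_\vartheta^0$ at $Y$ is $I-\mathcal K_\vartheta(Y)$, where $\mathcal K_\vartheta(Y)$ has the kernel $H(t-\sigma)f_\vartheta'(Y(\sigma))$. Put

$$
\mathcal R(Y)=(I-\mathcal K_\vartheta(Y))(I-\mathcal K_\theta(Y))^{-1}. \tag{8}
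$$

By the determinant formula for a rank-one update,

$$
1-C(sI-A_K)^{-1}f_\vartheta'(y)=p_\vartheta(s,y)/\det(sI-A_K). \tag{9}
$$

So, for a constant $Y\equiv y_*$, the operator (8) has the transfer function $p_\vartheta(s,y_*)/p_\theta(s,y_*)$. A rational transfer function is determined by its response on $[0,1]$. Consequently, *if $\mathcal R(Y)$ is the same for all constant $Y$, on the line or on $[0,1]$, then $\vartheta\in[\theta]$.*

For $\lambda>0$ let $\mathcal X=L^2(\mathbb R,e^{-\lambda|t|}dt)$. A time shift by $t$ has norm at most $e^{\lambda|t|/2}$ on $\mathcal X$. Call a map $T:\mathcal X\to\mathcal X$ *admissible* if:

- it commutes with shifts and is Lipschitz and Gateaux differentiable;
- $\mathrm dT(u)-I$ has a kernel bounded in modulus by $k(t-\sigma)$, where $k$ is independent of $u$, vanishes on $(-\infty,0)$, and satisfies $\int k(t)e^{\lambda t/2}dt<\infty$.

Compositions of admissible maps are admissible.

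**Lemma 1.** *Let $T$ be a bijection such that $T$ and $T^{-1}$ are admissible. Let $w_1$ be a stationary Gaussian process with a nonzero atomless spectral measure. If $w_2=T(w_1)$ is Gaussian, then $T$ is affine on $\mathcal X$.*

Joint Gaussianity of $(w_1,w_2)$ is not assumed.

*Proof.* Gaussian integration by parts [17] states that

$$
T(w_1)-E[\mathrm dT(w_1)]\,w_1\quad\text{is uncorrelated with } w_1. \tag{10}
$$

By stationarity, $E[\mathrm dT(w_1)]u=u+\ell*u$ with $|\ell|\le k$. The transfer function $r_1$ of this operator is analytic for $\mathrm{Re}\,s>-\lambda/2$. The same argument for $T^{-1}$ and $w_2$ gives a function $r_2$.

Let $S_{jk}$ be the cross-spectral measures of $(w_1,w_2)$. By (10),

$$
S_{21}=r_1(i\omega)S_{11},\qquad S_{12}=r_2(i\omega)S_{22},\qquad S_{21}=\overline{S_{12}} .
$$

Hence

$$
r_1r_2\,S_{11}=|r_2|^2S_{22}. \tag{11}
$$

Thus $r_1r_2$ is real on the support of $S_{11}$, which is uncountable. Its imaginary part is real-analytic in $\omega$, so it vanishes on the whole axis.

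The function $r_1r_2-1$ is the Fourier transform of a real integrable kernel supported on $[0,\infty)$. Since the transform is real, the kernel is even, and so it is zero. Therefore $r_1r_2=1$, and (11) gives $S_{22}=|r_1|^2S_{11}$.

The process $w_2-w_1-\ell*w_1$ has the spectral measure $S_{22}-|r_1|^2S_{11}=0$. Consequently $T(u)=u+\ell*u+\mathrm{const}$ for almost every $u$ under the law of $w_1$.

It remains to show that this law has full support. Suppose that $\langle a,w_1\rangle_{\mathcal X}$ has zero variance. The Fourier transform of $a(t)e^{-\lambda|t|}$ is analytic in a strip and vanishes on the support of $S_{11}$. Hence $a=0$. A nondegenerate Gaussian measure has full support [17], and $T$ is continuous. ∎

*Proof of Theorem 1.* The implication ii) ⇒ iii) is immediate.

**i) ⇒ ii).** Let $\ell$ be the impulse response of $p_\vartheta/p_\theta-1$. Write (9) in the time domain and integrate with respect to $y$. This gives

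$$
-H(t)f_\vartheta(y)=\ell(t)\,y-(H+\ell*H)(t)f_\theta(y)+\ell_0(t), \tag{12}
$$

where $\ell_0$ does not depend on $y$. Replace $(t,y)$ by $(t-\sigma,y(\sigma))$ and integrate over $\sigma\in[\tau,t]$:

$$
w_\vartheta(t)=w(t)+\int_\tau^t\ell(t-\sigma)w(\sigma)\,d\sigma+(\text{an }\mathcal F_\tau\text{-measurable term}).
$$

Under C2 this gives (3) for $w_\vartheta$, with the kernel $h+\ell*h$. This kernel vanishes on no interval $[0,\varepsilon]$, by uniqueness for Volterra equations.

Under C1 the polynomial $p_\theta(\cdot,0)$ is Hurwitz, so all kernels in (12) decay exponentially. One can then take $\tau=-\infty$ to obtain $w_\vartheta=w+\ell*w+\mathrm{const}$. This process satisfies C1.

**iii) ⇒ i) under C1.** Choose $\lambda>0$ smaller than the decay rate of $e^{A_Kt}$ and the rates that (2) gives for $\theta$ and $\vartheta$. In $\mathcal X$, the equation $W_\vartheta(Y)=u$ is equivalent to

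$$
Y=C\zeta+u,\qquad \dot\zeta=A_K\zeta+f_\vartheta(C\zeta+u),\qquad \zeta(t)=O(e^{\lambda|t|/2}).
$$

The Jacobian of this differential equation is $A_\vartheta(Y)$. By (2) and the boundedness of $f_\vartheta'$, any two solutions satisfy

$$
|\zeta_1-\zeta_2|(t)\le ce^{-\lambda(t-\tau)}|\zeta_1-\zeta_2|(\tau)+c\int_\tau^te^{-\lambda(t-\sigma)}|u_1-u_2|(\sigma)\,d\sigma .
$$

Hence the solutions started from zero at time $\tau$ converge as $\tau\to-\infty$. The limit is the only solution with the stated growth, and it is Lipschitz in $u$. So $W_\vartheta$ is a bi-Lipschitz bijection of $\mathcal X$.

The map $W_\vartheta$ is Gateaux differentiable by dominated convergence. The operator $(I-\mathcal K_\vartheta(Y))^{-1}-I$ has the causal kernel $C\Phi(t,\sigma)f_\vartheta'(Y(\sigma))$, where $\Phi$ is the transition matrix of $A_\vartheta(Y(t))$. This kernel is bounded by $ce^{-\lambda(t-\sigma)}$. Thus $W_\vartheta^{\pm1}$ are admissible, and so are $W_\theta^{\pm1}$.

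By Lemma 1, $T=W_\vartheta\circ W_\theta^{-1}$ is affine. Its derivative (8) is therefore constant, and $\vartheta\in[\theta]$.

**iii) ⇒ i) under C2.** The proof has four steps.

*Step 1: the forecast error of $w_\vartheta$ is linear in $B$ up to signs.* The map $W_\theta^0$ is injective by Gronwall's inequality, and its derivative is invertible. So it is a $C^1$ diffeomorphism onto an open set. On $[0,1]$, the functions $W^0_\theta(y)$ and $w$ differ by an $\mathcal F_0$-measurable function.

Hence, for $t\in[0,1]$, the field $\mathcal F_t$ is generated by $\mathcal F_0$ and the increments of $B$ on $[0,t]$. Itô's representation theorem [18] gives an adapted $\gamma$ such that

$$
w_\vartheta(t)-E_\tau w_\vartheta(t)=\int_\tau^t\gamma(t,\sigma)\,dB(\sigma),\qquad 0\le\tau\le t\le1. \tag{13}
$$

Put $\gamma(t,\sigma)=0$ for $\sigma>t$. The map $t\mapsto\gamma(t,\cdot)$ is continuous in mean square, so $\gamma$ can be taken jointly measurable.

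For $\tau\le\min(t_1,t_2)$, the process

$$
\int_0^\tau\gamma(t_1,\sigma)\gamma(t_2,\sigma)\,d\sigma+\mathrm{Cov}\big(w_\vartheta(t_1),w_\vartheta(t_2)\,\big|\,\mathcal F_\tau\big)
$$

is a martingale in $\tau$. By iii) and stationarity, the second term equals its expectation, which is absolutely continuous in $\tau$. A continuous martingale of finite variation is constant. Thus $\gamma(t_1,\sigma)\gamma(t_2,\sigma)$ is non-random for almost all arguments. By Fubini's theorem,

$$
\gamma(\cdot,\sigma)=\varsigma_\sigma\,g(\cdot,\sigma)\quad\text{for almost every }\sigma,
$$

where $g$ is non-random and $\varsigma_\sigma=\pm1$ is a random sign. Put $\beta_\sigma=E\varsigma_\sigma$.

*Step 2: short-horizon errors of the two residuals are close.* Take two copies of $y$ that coincide up to time zero and are conditionally independent given $\mathcal F_0$. Let $\Delta$ denote the difference between the values of a signal for the two copies. Both paths are bounded on $[0,1]$, and $f_\theta,f_\vartheta$ are locally Lipschitz. Hence there is an a.s. finite $L$ such that

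$$
\|\Delta w-\Delta y\|_\varepsilon\le L\varepsilon\|\Delta y\|_\varepsilon,\qquad \|\Delta w_\vartheta-\Delta y\|_\varepsilon\le L\varepsilon\|\Delta y\|_\varepsilon .
$$

With $\kappa_\varepsilon=\min(1,2L\varepsilon)$ it follows that

$$
\|\Delta w_\vartheta-\Delta w\|_\varepsilon\le\kappa_\varepsilon\big(\|\Delta w_\vartheta\|_\varepsilon+\|\Delta w\|_\varepsilon\big). \tag{14}
$$

Each of $\Delta w$, $\Delta w_\vartheta$ is a centered Gaussian process, so it satisfies $E\|\cdot\|_\varepsilon^4\le3(E\|\cdot\|_\varepsilon^2)^2$. Also $E\kappa_\varepsilon^4\to0$ as $\varepsilon\to0$. The Cauchy–Schwarz and triangle inequalities now give

$$
E\|\Delta w_\vartheta-\Delta w\|_\varepsilon^2=o(V(\varepsilon)),\qquad V(\varepsilon):=\tfrac12E\|\Delta w\|^2_\varepsilon=\int_0^\varepsilon\|h\|_t^2\,dt>0 .
$$

By stationarity, time zero may be replaced by any $\tau$. In view of (3) and (13), uniformly in $\tau\in[0,1-\varepsilon]$,

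$$
\int_\tau^{\tau+\varepsilon}\!\!\int_\sigma^{\tau+\varepsilon}E|\gamma(t,\sigma)-h(t-\sigma)|^2\,dt\,d\sigma=o(V(\varepsilon)). \tag{15}
$$

*Step 3: the signs are non-random.* The integrand in (15) equals $g^2-2\beta_\sigma gh+h^2$, which is at least $(1-\beta_\sigma^2)h^2$. Therefore

$$
\int_\tau^{\tau+\varepsilon}(1-\beta_\sigma^2)\,\|h\|^2_{\tau+\varepsilon-\sigma}\,d\sigma=o(V(\varepsilon)). \tag{16}
$$

Integrate (16) over $\tau\in[0,1-\varepsilon]$. Each $\sigma\in[\varepsilon,1-\varepsilon]$ receives the weight $V(\varepsilon)$. Hence $\int_\varepsilon^{1-\varepsilon}(1-\beta_\sigma^2)\,d\sigma\to0$. So $\beta_\sigma^2=1$ almost everywhere, and $\gamma$ is non-random.

*Step 4: the operator (8) is constant.* Fix the past up to time zero, and let $\mathcal Y=\{Y\in C[0,1]:Y(0)=y(0)\}$. The conditional law of $u=W^0_\theta(y)$ is Gaussian on $\mathcal Y$, with Cameron–Martin space $\{h*\alpha:\alpha\in L^2[0,1]\}$.

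This space is dense among the continuous functions that vanish at zero. Indeed, let a measure on $(0,1]$ annihilate it. Then the image of this measure under $t\mapsto1-t$, convolved with $h$, vanishes on $[0,1)$. By Titchmarsh's theorem, the left endpoints of supports add under convolution. Since $0\in\operatorname{supp}h$, the measure is zero. In particular, the law of $u$ has full support in $\mathcal Y$.

Let $T=W^0_\vartheta\circ(W^0_\theta)^{-1}$. Replacing $dB$ by $dB+\alpha\,d\sigma$ preserves null sets. So (3) and (13) give, almost surely,

$$
T(u+h*\alpha)-T(u)=\int_0^{\,\cdot}\gamma(\cdot,\sigma)\alpha(\sigma)\,d\sigma .
$$

Apply this to $\alpha/j$, $j\to\infty$, for a countable dense set of $\alpha$. It follows that $\mathrm dT(u)$ is a.s. equal to one fixed operator. By continuity and full support, $\mathcal R(Y)$ is the same for all $Y\in\mathcal Y$.

Every constant is a bounded pointwise limit on $(0,1]$ of elements of $\mathcal Y$. Along such a sequence the operators $\mathcal K_\theta,\mathcal K_\vartheta$ converge in norm. Hence $\mathcal R(Y)$ is the same for all constants, and $\vartheta\in[\theta]$. ∎

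### B. Estimation of unknown parameters

Theorem 1 suggests choosing the parameter whose residual satisfies iii). This is tested with the classical doubling identity $\chi(2a)=\chi(a)^2|\chi(a)|^2$ for Gaussian characteristic functions.

Let $a_1,a_2,\dots$ list all finite sums $a[Y]=\sum_lc_lY(t_l)$ with rational $c_l,t_l$. The times satisfy $t_l\le0$ under C1 and $t_l\in[0,1]$ under C2. Put $|a|=\sum_l|c_l|(1+|t_l|)$ and $\nu_j=2^{-j}(1+|a_j|)^{-2}$. The dependence of $\chi$ on $\vartheta$ is suppressed below.

Under C1, compute $z$ and $\varphi$ by filters started at time zero, and extend them by zero to negative times. Define

$$
\begin{gathered}
\chi_t(a)=\frac1t\int_0^te^{\,ia[(z-\varphi^\top\vartheta)(\tau+\cdot)]}d\tau,\\
J_t(\vartheta)=\sum_{j\le t}\nu_j\Big|\chi_t(2a_j)-\chi_t(a_j)^2|\chi_t(a_j)|^2\Big|^2 .
\end{gathered} \tag{17}
$$

Under C2, the following result on universal prediction is used ([19, §5]; see also [20, Theorem 1], and Section 1 there for the non-ergodic case). *For a Polish space, there are measurable maps $\pi_k$ such that, for every stationary sequence $(X_j)$ in this space, the probability measures $\pi_k(X_{-k},\dots,X_{-1})$ converge weakly a.s. to the law of $X_0$ given $X_{-1},X_{-2},\dots$*

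Apply $\pi_{\lfloor\tau\rfloor}$ to the $\lfloor\tau\rfloor$ consecutive unit segments of $y$ that end at time $\tau$. This gives a probability measure $\hat\pi_\tau$ on $C[0,1]$, chosen arbitrarily for $\tau<1$. Define

$$
\begin{gathered}
\chi_\tau(a)=\int e^{\,ia[W^0_\vartheta(Y)]}\hat\pi_\tau(dY),\qquad m_t(a)=\frac1t\int_0^t|\chi_\tau(a)|^2d\tau,\\
J_t(\vartheta)=\sum_{j\le t}\frac{\nu_j}{t}\int_0^t\big|\chi_\tau(2a_j)-\chi_\tau(a_j)^2m_t(a_j)\big|^2d\tau .
\end{gathered} \tag{18}
$$

In both cases the estimate is a measurable choice of

$$
\hat\theta(t)\in\operatorname*{arg\,min}_{\vartheta\in D_\theta}J_{\lfloor t\rfloor}(\vartheta),\qquad J_0:=0. \tag{19}
$$

**Theorem 2.** *Let Assumption 1 hold, and use (17) under C1 or (18) under C2.*

*a) The distance from $\hat\theta(t)$ to $[\theta]\cap D_\theta$ tends to zero almost surely.*

*b) If C1 holds, $[\theta]=\{\theta\}$, and $w$ has a bounded spectral density, then $\sqrt t\,\tilde\theta(t)$ is bounded in probability.*

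*Proof of a).* Let $\chi(a)=Ee^{ia[w_\vartheta]}$ under C1 and $\chi(a)=E_0e^{ia[W^0_\vartheta(y)]}$ under C2. It is first shown that, a.s. and uniformly on $D_\theta$,

$$
J_t(\vartheta)\to J(\vartheta)=\sum_j\nu_jE\Big|\chi(2a_j)-\chi(a_j)^2E|\chi(a_j)|^2\Big|^2 . \tag{20}
$$

All terms are bounded by $4\nu_j$, so it suffices to treat each one separately. Under C1 the filter transients decay exponentially, and (20) follows from Birkhoff's theorem with values in $C(D_\theta)$.

Under C2, let $d_k\le2$ be the supremum over $D_\theta$ of the error made in $\chi(a)$ by the predictor based on $k$ segments. Weak convergence is uniform on bounded equicontinuous families, so $d_k\to0$ a.s. By Birkhoff's theorem, the upper limit of the time-averaged error is at most $E\sup_{k\ge k_0}d_k$ for every $k_0$. It is therefore zero. So $\hat\pi_\tau$ may be replaced by the true conditional law, and (20) follows as before.

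Next, $J(\vartheta)=0$ is equivalent to statement iii) of Theorem 1. That iii) implies $J(\vartheta)=0$ is checked by substitution. Conversely, if $J(\vartheta)=0$, iteration gives

$$
\chi(a)=\chi(2^{-k}a)^{2^k}M_k(a)
$$

with non-random $M_k(a)\ge0$. The first factor tends to $e^{i\mu(a)}$, where $\mu(a)$ is the mean (conditional, under C2) of the tested variable. Hence $\chi(a)=e^{i\mu(a)}M(a)$ with non-random $M(a)\geq0$. The equation $J(\vartheta)=0$ then gives $M(2a)=M(a)^4$. Thus

$$
M(a)=\lim_{k\to\infty}|\chi(2^{-k}a)|^{4^k}=e^{-\Sigma(a)/2},
$$

where $\Sigma(a)$ is the corresponding variance. This is iii).

By Theorem 1, the continuous function $J\ge0$ vanishes exactly on $[\theta]\cap D_\theta$. Uniform convergence proves a).

*Proof of b).* Put $\Gamma_a(\vartheta)=\chi(2a)-\chi(a)^2|\chi(a)|^2$. The main point is that the derivative of the family $(\Gamma_{a_j})$ at $\theta$ is injective. Suppose that it vanishes in a direction $v$. Let

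$$
Z=W_{\theta+v}\circ W_\theta^{-1}-\mathrm{Id},\qquad Z_0(u)=Z(u)-EZ(w)-E[\mathrm dZ(w)](u-Ew).
$$

Then $w_{\theta+\varepsilon v}=w+\varepsilon Z(w)$. The maps $\mathrm{Id}+Z$ and $\mathrm{Id}+Z_0$ are admissible; this uses (2) only at $\theta$. By (8) and dominated convergence, their derivatives are continuous in the strong operator topology. By (10), $Z_0(w)$ is centered and uncorrelated with $w$.

The part $Z(w)-Z_0(w)$ is jointly Gaussian with $w$, so it does not contribute to the derivative of $\Gamma_a$. Hence the function

$$
\psi(a)=i\,E\big[a[Z_0(w)]\,e^{ia[w]}\big]\big/Ee^{ia[w]}
$$

satisfies $\psi(2a)=3\psi(a)+\overline{\psi(a)}$. Since $\psi(\varepsilon a)=O(\varepsilon^3)$, it follows that $|\psi(a)|\le4^k|\psi(2^{-k}a)|\to0$. By stationarity and mean-square continuity,

$$
E\,\mathrm d\Psi(w)[Z_0(w)]=0 \tag{21}
$$

for all $\Psi=e^{i\langle a,\cdot\rangle}$ with $a\in\mathcal X$.

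By uniqueness of Fourier transforms, (21) extends to bounded $C^1$ functions of finitely many coordinates with bounded gradient. Now compose with finite-rank orthogonal projections that tend to the identity. This extends (21) to every bounded Lipschitz $\Psi$ for which $(u,\eta)\mapsto\mathrm d\Psi(u)\eta$ exists and is continuous.

Let $U_\varepsilon$ be the flow of the Lipschitz field $Z_0$ on $\mathcal X$. Its derivative solves the variational equation and is strongly continuous. If $k$ bounds the kernel of $\mathrm dZ_0$, then $\sum_{j\ge1}|\varepsilon|^jk^{*j}/j!$ bounds the kernel of $\mathrm dU_\varepsilon-I$. So $U_\varepsilon$ and its inverse $U_{-\varepsilon}$ are admissible. Applying (21) to $\Psi\circ U_\varepsilon$ gives

$$
\frac{d}{d\varepsilon}E\Psi(U_\varepsilon(w))=E\,\mathrm d(\Psi\circ U_\varepsilon)(w)[Z_0(w)]=0 .
$$

Thus $U_\varepsilon(w)$ has the law of $w$, and $U_\varepsilon$ is affine by Lemma 1. Then $Z_0$ and $Z$ are affine, so (8) is constant for $\vartheta=\theta+v$. Hence $\theta+v\in[\theta]$, that is, $v=0$.

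It follows that finitely many of the $\Gamma_{a_j}$ already have an injective Jacobian at $\theta$. By Birkhoff's theorem, their empirical versions converge a.s. in $C^1$ on a ball around $\theta$. By a), $\hat\theta(t)$ eventually lies in any such ball. So, almost surely, for all large integers $t$,

$$
c\,|\tilde\theta(t)|\le J_t(\hat\theta(t))^{1/2}+J_t(\theta)^{1/2}\le2J_t(\theta)^{1/2}. \tag{22}
$$

Finally, the gradient of the functional $w\mapsto t^{-1}\int_0^te^{ia[w(\tau+\cdot)]}d\tau$ has $L^2(\mathbb R)$ norm at most $|a|t^{-1/2}$. The covariance operator of $w$ is bounded on $L^2(\mathbb R)$ because the spectral density is bounded. By the Gaussian Poincaré inequality [17], the functional has variance at most $c|a|^2/t$. Initialization of the filters adds an error of mean-square norm at most $c|a|/t$. Hence $EJ_t(\theta)\le c/t$, and (22) proves b). ∎

### C. Reconstruction of state and perturbation

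Under Assumption 2, the estimate (19) is fed to a reduced-order unknown-input observer. The perturbation is recovered by high gain, as in [3], [4], with a gain that grows in time:

$$
\begin{aligned}
\dot{\hat\eta}&=\Pi\big(A\hat x+\phi(y)+G(y)\hat\theta\big), &\hat x&=\hat\eta+Dy,\\
\dot{\hat y}&=C\big(A\hat x+\phi(y)+G(y)\hat\theta\big)+\hat\delta, &\hat\delta&=-t\,(\hat y-y),
\end{aligned} \tag{23}
$$

where $\hat\eta(0)=0$ and $\hat y(0)=y(0)$.

**Theorem 3.** *Let Assumptions 1, 2 and one of C1, C2 hold. If*

$$
[\theta]\cap D_\theta=\{\theta\}, \tag{24}
$$

*then the observer (19), (23) achieves the goal (4). If (24) fails, another system (1) satisfies the same hypotheses, has a different parameter, and produces the same output. No observer achieves (4) for both systems.*

For interior points of $D_\theta$, condition (24) means that (6) has only the zero solution.

*Proof.* Let (24) hold. By Theorem 2, $\tilde\theta\to0$ a.s. The error $\tilde\theta$ is bounded, and the variables $\|G(y(t))\|^2$ are uniformly integrable. So $G(y)\tilde\theta\to0$ in mean square. The state error lies in $\ker C$ and satisfies

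$$
\dot{\tilde x}=\Pi A\tilde x+\Pi G(y)\tilde\theta .
$$

Hence $\tilde x\to0$ in mean square, and so does $e=CA\tilde x+CG(y)\tilde\theta$. Solving the second line of (23) gives

$$
\hat\delta(t)=\int_0^t t\,\exp\big(-(t^2-\tau^2)/2\big)\big(\delta(\tau)-e(\tau)\big)\,d\tau .
$$

The mass of this kernel tends to one and concentrates at $\tau=t$. Since $\delta$ is stationary and continuous in mean square, $E|\tilde\delta|^2\to0$.

For the converse, take any $\vartheta$. Let $\eta_\vartheta\in\ker C$ be the stationary solution of the first line of (23) with $\hat\theta\equiv\vartheta$. Put

$$
x_\vartheta=\eta_\vartheta+Dy,\qquad \delta_\vartheta=\dot y-C\big(Ax_\vartheta+\phi(y)+G(y)\vartheta\big). \tag{25}
$$

This pair solves (1) with parameter $\vartheta$, has the output $y$, and satisfies Assumption 1. Its filtered perturbation is $w_\vartheta$. If $\vartheta\in[\theta]\cap D_\theta$, then by Theorem 1 it satisfies the same condition C1 or C2. ∎

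### D. Bounded perturbations

Consider now perturbations whose amplitude distribution is unknown as well as their spectrum.

**C3)** *$\delta=\rho(\xi)$, where $\rho\in C^1(\mathbb R)$, $\rho'>0$, and $\xi(t)=\int_{-\infty}^th(t-\sigma)\,dB(\sigma)$. Here $B$ and $h$ are as in C2, and $h\in L^2[0,\infty)$.*

Both $\rho$ and $h$ are unknown. If $\delta$ is bounded, then $\rho$ is not affine.

**Theorem 4.** *Let two systems (1), with parameters $\vartheta_1,\vartheta_2$ and functions $\rho_1,\rho_2$, satisfy Assumptions 1, 2 and C3 and have the same output law. If $\rho_1$ is not affine, then $p_{\vartheta_1}(s,y_*)=p_{\vartheta_2}(s,y_*)$ for all $s$ and all $y_*$ in the support of $y(0)$.*

*Proof.* By (25), both perturbations $\delta_j=\rho_j(\xi_j)$ are causal functions of the output. So both systems can be realized with the same process $y$.

Take two continuations of $y$ as in Step 2 of the proof of Theorem 1. Formula (25) gives $\|\Delta\delta_j-\Delta\dot y\|_\varepsilon\le L\varepsilon\|\Delta\dot y\|_\varepsilon$. Also $\Delta\delta_j=(\rho_j'(\xi_j(0))+o(1))\Delta\xi_j$ uniformly on $[0,\varepsilon]$. Put

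$$
b=\rho_1'(\xi_1(0))/\rho_2'(\xi_2(0)).
$$

Then (14) holds for the pair $\Delta\xi_2$, $b\Delta\xi_1$, with some $\kappa_\varepsilon\le1$ that tends to zero a.s.

Let $V_j$ be the function $V$ for the kernel $h_j$. Repeating Step 2 conditionally on $\mathcal F_0$ gives

$$
E_0\|\Delta\xi_2-b\Delta\xi_1\|^2_\varepsilon=o(V_1(\varepsilon)). \tag{26}
$$

Thus $V_2/V_1\to b^2$, and $b$ is non-random. Step 2 now also gives (26) with $E$ in place of $E_0$, at every starting time.

The processes $B_1,B_2$ are Brownian motions in one filtration. So $d\langle B_1,B_2\rangle=\varsigma_\sigma d\sigma$ with $|\varsigma_\sigma|\le1$ [18]. Put $\beta_\sigma=E\varsigma_\sigma$. Since

$$
h_2^2-2b\beta_\sigma h_1h_2+b^2h_1^2\ge b^2(1-\beta_\sigma^2)h_1^2,
$$

estimate (16) holds for $h_1$. Step 3 gives $\beta_\sigma^2=1$ almost everywhere on $\mathbb R$. Hence $dB_2=\beta_\sigma dB_1$, and the pair $(\xi_1(0),\xi_2(0))$ is jointly Gaussian.

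If this pair were nondegenerate, the identity $\rho_1'(\xi_1(0))=b\rho_2'(\xi_2(0))$ would make $\rho_1'$ constant. So $\xi_2(0)$ is a multiple of $\xi_1(0)$. By stationarity and (26), $\xi_2=b\xi_1$ at all times. The same identity now shows that $\rho_1(u)-\rho_2(bu)$ is constant. Therefore $\delta_1-\delta_2$ is constant, and so is $H*(G(y)v)$, where $v=\vartheta_2-\vartheta_1$.

Fix the past. As in Step 4, $\xi_1|_{[0,1]}$ has full conditional support among the continuous paths starting at $\xi_1(0)$. The range of $\rho_1$ is open. Hence, by (25) and continuous dependence of solutions, the conditional support of $y|_{[0,1]}$ contains $y+\eta$ for every $\eta$ that is small in $C^1$ and has $\eta(0)=\dot\eta(0)=0$.

The constant value of $H*(G(y)v)$ is the same for all these paths. Differentiation in $\eta$ gives

$$
\int_0^tH(t-\sigma)G'(y(\sigma))v\,\eta(\sigma)\,d\sigma=0,\qquad 0\le t\le1.
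$$

Since $\eta$ is arbitrary and the kernel is continuous, $H(t)G'(y(0))v=0$ on $[0,1]$ almost surely. Analyticity of $H$, continuity of $G'$ and (9) complete the proof. ∎

Theorem 4 is an identifiability statement only. No estimation law is claimed for C3.

## IV. Examples

The examples are analytical; no simulations are reported.

**Example 1.** Take the Duffing oscillator of [3] with its input removed and with the damping and linear stiffness also unknown:

$$
\dot x_1=x_2-\theta_1y+\delta,\qquad \dot x_2=-0.2x_2-\theta_2y-\theta_3y^3,\qquad y=x_1 .
$$

The plant of [3] corresponds to $\theta=(0,-1,3)$. Assumption 2 holds, and

$$
p_\theta(s,y)=(s+\theta_1)(s+0.2)+\theta_2+3\theta_3y^2 .
$$

For $\theta_3\ne0$ there are no fixed poles, and $[\theta]=\{\theta\}$. So, under Assumption 1 and C2, all three parameters, the state and the perturbation are reconstructed exactly in the sense of (4). For $\theta_3=0$, neither $\theta_1$ nor $\theta_2$ is identifiable.

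This plant also shows why (18) uses forecasts. Let $\theta=(0,-1,3)$ and $d\delta=-0.2\delta\,dt+dB$. Then

$$
\ddot y+0.2\dot y-y+3y^3=\dot B .
$$

The Gibbs regime of this Langevin equation satisfies Assumption 1 and C2. In this regime $y(-t)$ has the law of $y(t)$, so $\ddot y-0.2\dot y-y+3y^3$ is a white noise too. The residual of the wrong parameter $(-0.4,-0.92,3)$ is therefore Gaussian. Without contraction, Gaussianity of the residual alone does not identify the plant.

**Example 2.** Let $\dot y=-\theta_1y-\theta_2\tanh y+\delta$ with $D_\theta\subset(0,\infty)^2$. Then (2) holds, $p_\theta=s+\theta_1+\theta_2/\cosh^2y$, and $[\theta]=\{\theta\}$. The law (17), (19) recovers both parameters at the rate $t^{-1/2}$ for every Gaussian $\delta$ with continuous paths and a nonzero bounded spectral density. The density may be supported in an arbitrarily narrow band.

**Example 3.** Let

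$$
\dot x_1=x_2-(1+\theta)y-y^3+\delta,\qquad \dot x_2=-\theta(y+y^3)+\delta,\qquad y=x_1 .
$$

Here $p_\theta=(s+\theta)(s+1+3y^2)$. Although $\theta$ multiplies a nonlinear term, it only sets a fixed pole, so it is not identifiable under C2. By Theorem 4, it is identifiable under bounded perturbations that satisfy C3.

**Example 4.** Close a strictly proper linear plant $N(s)/Q(s)$, with $Q$ monic, by a known non-affine $C^1$ feedback $u=\kappa(y)$. Then $p_\theta=Q(s)-N(s)\kappa'(y)$, and the fixed poles are the common roots of $N$ and $Q$. Under Assumption 1 and C1 or C2, all coefficients of a coprime pair are identified without a reference signal. This extends the observation of [10] to continuous time and, under C1, to noises that have no invertible model.

## V. Conclusion

For single-output systems in output-injection form that satisfy Assumptions 1, 2 and either C1 or C2, exact adaptive reconstruction without a test signal is possible if and only if the moving poles determine the parameters. The condition is algebraic and does not involve the perturbation spectrum. No entry of the regressor has to be uncorrelated with the perturbation.

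The results assume a stationary regime and a noise-free output. The law (19) requires a global minimization, and under C2 it relies on a universal predictor for which no rate is given. Multi-output plants are not covered. Neither are non-contracting plants driven by perfectly predictable perturbations, such as band-limited ones.
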